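\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[A Short Error Analysis of MIM]{A Short Error Analysis of the Deep
Mixed Residual Method for High-order Elliptic Equations}
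\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bai, Chen, Du and Sun obtained a priori error estimates for the Deep Mixed
Residual method (MIM) applied to $\Delta^n u=f$ with Dirichlet, Neumann or
Robin conditions. We give a short, self-contained proof of both of their main
theorems. Coercivity follows from one Green identity and an induction over the
equations, for the three boundary conditions and the two least squares systems
at once. Taylor's formula writes the exact solution as an average of admissible
neurons, and this representation serves for both the approximation and the
generalization error. All constants are polynomial in the dimension. For width
$m$ and $N$ samples, the proof also improves the Dirichlet rate from
$m^{-1/2}+N^{-1/4}$ to $m^{-2/3}+N^{-1/3}$.
\end{abstract}

\maketitle

\section{Introduction}

Mesh-based solvers for partial differential equations become too expensive in
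high dimension, and neural networks are a common substitute. For an equation of
high order, the Deep Mixed Residual method (MIM) \cite{lyu} avoids repeated
differentiation of the network by treating the derivatives of the solution as
further outputs. The equation $\Delta^nu=f$ is replaced by
\begin{equation}\label{system}
 \nabla\phi_k=\bpsi_k,\qquad \dv\bpsi_k=\phi_{k+1}
 \qquad(0\le k\le n-1),\qquad \phi_n=f,
\end{equation}
and the squared residuals are minimized together with a boundary penalty. This
is the first-order least squares system. Imposing $\bpsi_k=\nabla\phi_k$
exactly gives the second-order least squares system.

Bai, Chen, Du and Sun \cite{bcds} showed that, for two-layer networks, both
systems converge at rates independent of the dimension. The longest part of
their proof is the coercivity of the loss. They expand all the squared
residuals together and balance the cross terms by a sequence of small weights.
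This is carried out separately for the two systems, with three boundary
estimates for each.

In this paper the squares are never expanded. The system \eqref{system} is
triangular: $\phi_k$ solves a Poisson problem with source $\phi_{k+1}$. Testing
this problem with $\phi_k$ bounds level $k$ by level $k+1$ and the loss, so we
can descend from the top level. The Neumann condition seems to obstruct the
descent, because the loss penalizes only the mean of $\phi_0$. However, the
divergence theorem expresses every other mean directly in terms of the
residuals.

\subsection{Related works}
The estimates proved here are Theorems 2.1 and 2.2 of \cite{bcds}. The closest
earlier argument is that of Li, Tai, Yang and Zhu \cite{ltyz}, who analyzed MIM
for second-order equations by testing with the error. Our step at a single
level and our error decomposition follow theirs. Zhang \cite{zhang1,zhang2}
derives the coercivity of least squares functionals for second-order equations
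from the stability of the boundary value problem. Splitting a polyharmonic
problem with Navier conditions into Poisson problems is classical \cite{ggs}.
Bai, Gai and Lu \cite{bgl} recently applied small weights to the clamped
biharmonic problem, which is not triangular and is not considered here.

The cosine Barron space comes from \cite{llw}. Representing a Barron function
through Taylor's formula is an idea of Klusowski and Barron \cite{kb}; see
\cite{xu} for higher powers of ReLU. Sampling neurons from such a
representation is Maurey's argument, as used in \cite{barron}. The
generalization bound is the usual Rademacher argument, as in
\cite{bcds,ltyz,llw}. Our Dirichlet exponent $2/3$ is the one given by
interpolation between $H^{1/2}$ and $H^2$, a device that M\"uller and Zeinhofer
\cite{mz} pointed out for second-order equations.

\subsection{Contributions}
The proof differs from that of \cite{bcds} in the following ways.
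\begin{itemize}
\item One recursion, \eqref{recursion}, replaces the weighted energies and the
six boundary estimates of \cite[Sections 4 and 5]{bcds}. There is no small
parameter, and the second-order system needs no argument of its own.
\item One Taylor formula replaces the successive conversion of ReLU networks
into ReQU and ReCU networks. It respects the parameter bounds prescribed in
\cite{bcds}, and no approximation theorem is quoted.
\item The conclusion is slightly stronger. The Dirichlet rate improves, and the
second-order system requires $\cB^{2n+2}$ instead of $\cB^{2n+3}$.
\end{itemize}
Beyond calculus, we use only Poincar\'e's inequality on the cube and the
textbook symmetrization and contraction inequalities.

Section \ref{sec:main} states the theorem, and Section \ref{sec:proof} deduces
it from four lemmas. Coercivity is proved in Section \ref{sec:coercivity}. The
representation and generalization lemmas are proved in Appendix
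\ref{sec:networks}.

\section{Main results}\label{sec:main}

\subsection{Model problem}
Let $d,n\ge1$ and $\Omega=[0,1]^d$, with outer normal $\bn$. We write
$(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of
$L^2(\Omega)$, and add the subscript $\partial$ for those of
$L^2(\partial\Omega)$. The Dirichlet, Neumann and Robin boundary operators are
\[
 S_{\mathrm D}(\phi,\bpsi)=\phi,\qquad
 S_{\mathrm N}(\phi,\bpsi)=\bn\cdot\bpsi,\qquad
 S_{\mathrm R}(\phi,\bpsi)=\phi+\bn\cdot\bpsi .
\]
Fix $\alpha\in\{\mathrm D,\mathrm N,\mathrm R\}$ and let $u^*$ solve
\begin{equation}\label{pde}
 \Delta^nu^*=f\ \text{ in }\Omega,\qquad
 S_\alpha(\Delta^ku^*,\nabla\Delta^ku^*)=g_k\ \text{ on }\partial\Omega
 \quad(0\le k<n).
\end{equation}
For $\alpha=\mathrm N$ we take the solution with zero mean, as in \cite{bcds}.

\subsection{Two-layer neural networks and Barron space}
Let $\hat u(\bs k)$ be the coefficients of $u$ in the basis
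$\prod_{i=1}^d\cos(\pi k_ix_i)$, $\bs k\in\mathbb N_0^d$. The spectral Barron
space $\cB^s(\Omega)$ consists of the functions with
\[
 \|u\|_{\cB^s}=\sum_{\bs k}\big(1+\pi^s|\bs k|_1^s\big)|\hat u(\bs k)|<\infty .
\]
We index the two systems by the power $p$ of the activation
$\sigma_p(z)=\max(z,0)^p$.
\begin{itemize}
\item \emph{First-order system, $p=2$ (ReQU).} The unknown is the vector
$\bu=(\phi_0,\bpsi_0,\dots,\phi_{n-1},\bpsi_{n-1})$, with $q=n(d+1)$
components.
\item \emph{Second-order system, $p=3$ (ReCU).} The unknown is the vector
$\bu=(\phi_0,\dots,\phi_{n-1})$, with $q=n$ components, and $\bpsi_k$ stands
for $\nabla\phi_k$.
\end{itemize}
In both cases $\bu^*$ denotes the vector given by $\phi_k=\Delta^ku^*$ and
$\bpsi_k=\nabla\Delta^ku^*$. For a width $m\ge1$ and a bound $B\ge0$, the
network class is
\begin{align*}
 \cF_{p,m}=\Big\{\bs c+\sum_{i=1}^m\bs a_i\circ\sigma_p(W_i\bx+\bs b_i)\ \Big|\
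 &|\bs c|\le2B,\ \sum_{i=1}^m|\bs a_i|\le4B,\\
 &|W_i|_2\le1,\ |\bs b_i|\le1\Big\}.
\end{align*}
Here $\bs c,\bs a_i,\bs b_i\in\mathbb R^q$ and $W_i\in\mathbb R^{q\times d}$.
The activation and the product $\circ$ act componentwise.

Fix $\lambda,\mu>0$, and put $\mu_{\mathrm N}=\mu$ and
$\mu_{\mathrm D}=\mu_{\mathrm R}=0$. With $\phi_n=f$, the expected loss of
either system is
\begin{equation}\label{loss}
\begin{aligned}
 \cL(\bu)={}&\sum_{k=0}^{n-1}\Big(\|\nabla\phi_k-\bpsi_k\|^2
 +\|\dv\bpsi_k-\phi_{k+1}\|^2\Big)\\
 &+\lambda\sum_{k=0}^{n-1}\|S_\alpha(\phi_k,\bpsi_k)-g_k\|_\partial^2
 +\mu_\alpha\Big(\int_\Omega\phi_0\Big)^2 .
\end{aligned}
\end{equation}
The empirical loss $\widehat{\cL}$ uses $N$ independent uniform points in
$\Omega$ and $\widehat N$ on $\partial\Omega$. It replaces each integral over
$\Omega$ by the sample average, and each integral over $\partial\Omega$ by
$|\partial\Omega|=2d$ times the sample average.

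\subsection{Main results}
Errors are measured in the norm
\[
 \|\bu\|_Z^2=\sum_{k=0}^{n-1}
 \Big(\|\phi_k\|_{H^1(\Omega)}^2+\|\bpsi_k\|_{H(\dv;\Omega)}^2\Big),
\]
where $\|\bpsi\|_{H(\dv;\Omega)}^2=\|\bpsi\|^2+\|\dv\bpsi\|^2$. Throughout,
$a\lesssim b$ means $a\le Cd^\kappa b$, where $\kappa$ is an absolute constant
and $C$ depends only on $n,\lambda,\mu$.

\begin{theorem}[First-order and second-order least squares systems]
\label{thm:main}
Let $u^*\in\cB^{2n+2}(\Omega)$ solve \eqref{pde}. Let $p\in\{2,3\}$,
$B\ge\|u^*\|_{\cB^{2n+2}}$ and $\widehat N\ge N/d^2$, and let $\hat{\bu}$ be a
measurably chosen minimizer of $\widehat{\cL}$ over $\cF_{p,m}$. For the
Neumann and Robin conditions,
\[
 \bbE\|\hat{\bu}-\bu^*\|_Z^2\lesssim\frac{B^2}{m}+\frac{B^2}{\sqrt N}.
\]
For the Dirichlet condition,
\[
 \bbE\|\hat{\bu}-\bu^*\|_Z^2\lesssim\frac{B^2}{m^{2/3}}+\frac{B^2}{N^{1/3}}
 \le\frac{B^2}{\sqrt m}+\frac{B^2}{\sqrt[4]{N}}.
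\]
\end{theorem}

Theorem 2.1 of \cite{bcds} is the case $p=2$, $B=\|u^*\|_{\cB^{2n+2}}$.
Theorem 2.2 of \cite{bcds} is the case $p=3$,
$B=\|u^*\|_{\cB^{2n+3}}\ge\|u^*\|_{\cB^{2n+2}}$.

\begin{remark}
The sampling condition is written $\widehat N=O(N/d^2)$ in \cite{bcds}, and the
proof there uses it in the form $\widehat N\ge N/d^2$. The vector norm in the
network class is left unspecified there. Our proof holds for every $\ell^s$
norm, $1\le s\le\infty$. It also holds if all outputs share $m$ scalar neurons.
\end{remark}

\begin{remark}
The cosine basis forces $\partial_{\bn}\Delta^ku^*=0$ on $\partial\Omega$. We
never use this fact. The hypothesis on $u^*$ and $B$ enters only through the
expansion \eqref{expansion}, which allows arbitrary frequencies and phases.
Solutions of that form with nonzero Neumann data are therefore covered too.
\end{remark}

\section{Proof of main results}\label{sec:proof}

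\subsection{Coercivity}
Let $Q(\bu)$ be the expression \eqref{loss} with zero data, that is, with
$\phi_n=0$ and $g_k=0$. Every term of \eqref{loss} vanishes at $\bu^*$, so
\begin{equation}\label{shift}
 \cL(\bu)=Q(\bu-\bu^*).
\end{equation}

\begin{lemma}\label{lem:coercive}
Let all $\phi_k,\bpsi_k$ be $C^1$ on $\Omega$. If
$\alpha\in\{\mathrm N,\mathrm R\}$, then
\[
 \|\bu\|_Z^2\lesssim Q(\bu).
\]
If $\alpha=\mathrm D$ and all $\phi_k,\bpsi_k$ have $H^1(\Omega)$ norm at most
$E$, then
\[
 \|\bu\|_Z^3\lesssim E\,Q(\bu).
\]
\end{lemma}

The proof is in Section \ref{sec:coercivity}.

\subsection{Approximation error}
Let $\Theta=\{(\bw,b)\in\mathbb R^d\times\mathbb R:|\bw|_2\le1,\ |b|\le1\}$.
Denote by $\cV(M)$ the set of functions
\[
 v(\bx)=\int_\Theta\sigma_p(\bw\cdot\bx+b)\dd\nu(\bw,b),\qquad\bx\in\Omega,
\]
where $\nu$ is a signed measure of total variation $\|\nu\|\le M$. We have
$\sigma_p\in C^{p-1}$ and $|\bw\cdot\bx+b|\le\sqrt d+1$. Hence such a $v$ is
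$C^{p-1}$, and for every multi-index $|\gamma|\le p-1$,
\begin{equation}\label{derivative}
 \partial^\gamma v(\bx)
 =\int_\Theta\bw^\gamma\sigma_p^{(|\gamma|)}(\bw\cdot\bx+b)\dd\nu,
 \qquad|\partial^\gamma v(\bx)|\lesssim M .
\end{equation}
The loss contains no derivatives of higher order.

\begin{lemma}\label{lem:representation}
We can write $\bu^*=\bs c+(v_1,\dots,v_q)$, where $|\bs c|_1\le2B$,
$v_j\in\cV(M_j)$ and $\sum_jM_j\le4B$.
\end{lemma}

The proof is in Appendix \ref{sec:representation}. The constant
$1=\sigma_p(\bs0\cdot\bx+1)$ lies in $\cV(1)$. Thus every component of $\bu^*$,
and of any $\bu\in\cF_{p,m}$, lies in $\cV(6B)$, and
\begin{equation}\label{error in V}
 \text{every component of }\bu-\bu^*\text{ lies in }\cV(12B).
\end{equation}

\begin{lemma}\label{lem:approximation}
There is $\bu_m\in\cF_{p,m}$ with $\cL(\bu_m)\lesssim B^2/m$.
\end{lemma}

\begin{proof}
Let $\nu_j$ represent $v_j$, with $M=\sum_j\|\nu_j\|\le4B$. If $M=0$, take
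$\bu_m=\bs c$. Otherwise draw $(j,\bw,b)$ from $\{1,\dots,q\}\times\Theta$ with
law $|\nu_j|/M$, and set
\[
 \bs\zeta(\bx)=\pm M\,\sigma_p(\bw\cdot\bx+b)\,\bs e_j ,
\]
where the sign is that of $\nu_j$ at $(\bw,b)$. Let
$\bu_m=\bs c+\frac1m\sum_{i=1}^m\bs\zeta_i$, with independent copies
$\bs\zeta_i$ of $\bs\zeta$. This network lies in $\cF_{p,m}$, since its
parameters have the form $\bs a_i=\pm\frac Mm\bs e_j$, $W_i=\bs e_j\bw^T$,
$\bs b_i=b\,\bs e_j$.

Let $|\gamma|\le p-1$ and let $\bx$ be any point of the closed cube. By
\eqref{derivative}, the mean of $\partial^\gamma\bs\zeta(\bx)$ is
$\partial^\gamma(\bu^*-\bs c)(\bx)$, and so
\[
 \bbE|\partial^\gamma(\bu_m-\bu^*)(\bx)|^2
 \le\frac1m\bbE|\partial^\gamma\bs\zeta(\bx)|^2\lesssim\frac{B^2}{m}.
\]
Integration over $\Omega$ and $\partial\Omega$ gives
$\bbE\,Q(\bu_m-\bu^*)\lesssim B^2/m$. By \eqref{shift}, some realization of
$\bu_m$ satisfies the claim.
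\end{proof}

\subsection{Generalization error}
\begin{lemma}\label{lem:generalization}
We have
\[
 \bbE\sup_{\bu\in\cF_{p,m}}|\cL(\bu)-\widehat{\cL}(\bu)|
 \lesssim B^2\big(N^{-1/2}+\widehat N^{-1/2}\big).
\]
\end{lemma}

The proof is in Appendix \ref{sec:generalization}.

\subsection{Proof of the main theorem}
\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $\widehat{\cL}(\hat{\bu})\le\widehat{\cL}(\bu_m)$, we have
\[
 \cL(\hat{\bu})\le\cL(\bu_m)+2\sup_{\cF_{p,m}}|\cL-\widehat{\cL}|.
\]
Lemmas \ref{lem:approximation} and \ref{lem:generalization}, with
$\widehat N\ge N/d^2$, give
\[
 \bbE\,\cL(\hat{\bu})\lesssim B^2\big(m^{-1}+N^{-1/2}\big).
\]
Now apply Lemma \ref{lem:coercive} to $\hat{\bu}-\bu^*$ and use \eqref{shift}.
This settles the Neumann and Robin cases. In the Dirichlet case,
\eqref{derivative} and \eqref{error in V} allow us to take $E\lesssim B$.
Jensen's inequality then yields
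\[
 \bbE\|\hat{\bu}-\bu^*\|_Z^2
 \lesssim\big(B\,\bbE\,\cL(\hat{\bu})\big)^{2/3}
 \lesssim B^2\big(m^{-2/3}+N^{-1/3}\big).\qedhere
\]
\end{proof}

\section{Coercivity for the $2n$-order elliptic equation}\label{sec:coercivity}

\subsection{Some useful inequalities}
The field $\bs h(\bx)=2\bx-(1,\dots,1)$ satisfies $|\bs h|_2\le\sqrt d$ in
$\Omega$ and $\bn\cdot\bs h=1$ on $\partial\Omega$. For $v\in C^1(\Omega)$, the
divergence theorem applied to $v^2\bs h$ gives
\[
 \big|\,\|v\|_\partial^2-2d\|v\|^2\big|=2|(v,\bs h\cdot\nabla v)|
 \le2\sqrt d\,\|v\|\|\nabla v\|\le d\|v\|^2+\|\nabla v\|^2 .
\]
This contains the trace and Friedrichs inequalities
\begin{align}
 \|v\|_\partial^2&\le4d\,\|v\|\,\|v\|_{H^1(\Omega)},\label{trace}\\
 \|v\|^2&\le\|\nabla v\|^2+\|v\|_\partial^2.\label{friedrichs}
\end{align}
By the Cauchy--Schwarz inequality, \eqref{trace} also holds for vector fields.
The first nonzero Neumann eigenvalue of the cube is $\pi^2>1$, so we also have
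Poincar\'e's inequality
\begin{equation}\label{poincare}
 \|v\|^2\le\|\nabla v\|^2+\Big(\int_\Omega v\Big)^2 .
\end{equation}

\subsection{Proof of Lemma \ref{lem:coercive}}
Write $Q=Q(\bu)$, and let $C$ denote constants that depend only on $\lambda$
and $\mu$. With $\phi_n=0$, the residuals
\[
 \bs r_k=\nabla\phi_k-\bpsi_k,\qquad s_k=\dv\bpsi_k-\phi_{k+1},\qquad
 t_k=S_\alpha(\phi_k,\bpsi_k)
\]
satisfy $\|\bs r_k\|^2+\|s_k\|^2+\lambda\|t_k\|_\partial^2\le Q$. Put
\[
 y_k=\|\phi_k\|_{H^1(\Omega)},\qquad
 z_k=\begin{cases}
 \|\phi_k\|_\partial^2,&\alpha=\mathrm D,\mathrm R,\\
 \big(\int_\Omega\phi_k\big)^2,&\alpha=\mathrm N.
 \end{cases}
\]
By \eqref{friedrichs} or \eqref{poincare}, followed by Green's formula for
$(\bpsi_k,\nabla\phi_k)$,
\begin{equation}\label{green}
 \tfrac12y_k^2\le\|\nabla\phi_k\|^2+z_k
 =(\bs r_k,\nabla\phi_k)-(s_k+\phi_{k+1},\phi_k)+T_k,
\end{equation}
where
\[
 T_k=(\bn\cdot\bpsi_k,\phi_k)_\partial+z_k=
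 \begin{cases}
 (t_k,\phi_k)_\partial,&\alpha=\mathrm R,\\
 (t_k,\phi_k)_\partial+z_k,&\alpha=\mathrm N,\\
 (\bn\cdot\bpsi_k,t_k)_\partial+\|t_k\|_\partial^2,&\alpha=\mathrm D.
 \end{cases}
\]
In the Neumann case $z_k\le CdQ$ for every $k$. Indeed $z_0\le Q/\mu$, and for
$k\ge1$ the divergence theorem gives
\[
 \int_\Omega\phi_k=\int_{\partial\Omega}t_{k-1}-\int_\Omega s_{k-1}.
\]

Set $J=\sum_k\|\bpsi_k\|_\partial\|t_k\|_\partial$ if $\alpha=\mathrm D$, and
$J=0$ otherwise. By \eqref{trace}, $\|\phi_k\|_\partial\le2\sqrt d\,y_k$. So in
all three cases \eqref{green} implies
\[
 \tfrac12y_k^2\le\big(y_{k+1}+C\sqrt{dQ}\big)\,y_k+CdQ+J .
\]
The inequality $ab\le a^2+b^2/4$ turns this into
\begin{equation}\label{recursion}
 y_k^2\le8y_{k+1}^2+C(dQ+J),\qquad y_n=0 .
\end{equation}
Downward induction gives $y_k^2\le8^nC(dQ+J)$ for all $k$. Since
$\bpsi_k=\nabla\phi_k-\bs r_k$ and $\dv\bpsi_k=\phi_{k+1}+s_k$, we conclude that
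\[
 \|\bu\|_Z^2\lesssim Q+J .
\]
This proves the lemma for $\alpha=\mathrm N,\mathrm R$.

Let $\alpha=\mathrm D$. If $J\le Q$, multiply the last bound by
$\|\bu\|_Z\lesssim E$. If $J>Q$, then \eqref{trace} applied to $\bpsi_k$ gives
$\|\bu\|_Z^4\lesssim J^2\lesssim\|\bu\|_Z\,E\,Q$. Either way
$\|\bu\|_Z^3\lesssim EQ$. \qed

\section{Conclusion}
The error estimates of \cite{bcds} rest on two facts. The mixed system is
triangular, so its coercivity is the energy estimate for Poisson's equation
applied $n$ times. The exact solution is an average of admissible neurons, so
the approximation error is a variance, and the generalization error reduces to
that of single neurons. As in \cite{bcds}, the empirical loss is assumed to be
minimized exactly. We do not claim that the rates are optimal.

\appendix
\section{Neural-network estimates}\label{sec:networks}

\subsection{Proof of Lemma \ref{lem:representation}}\label{sec:representation}
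Say that a function of $z\in[-1,1]$ has \emph{mass at most $M$} if it equals
$\int\sigma_p(sz+b)\dd\nu(s,b)$ for a signed measure $\nu$ on $[-1,1]^2$ with
$\|\nu\|\le M$. The functions $1$ and $(1\pm z)^p$ have mass at most $1$. Each
of $z,\dots,z^p$ has mass at most $2$, because
$z^p=\sigma_p(z)+(-1)^p\sigma_p(-z)$ and
\begin{align*}
 p=2:\quad&4z=(1+z)^2-(1-z)^2,\\
 p=3:\quad&6z=(1+z)^3-(1-z)^3-2z^3,\quad 6z^2=(1+z)^3+(1-z)^3-2 .
\end{align*}
Let $h(z)=\cos(\rho z+\theta)$ with $\rho\ge2$ and $\theta\in\mathbb R$. On
$[-1,1]$, Taylor's formula reads
\begin{align*}
 h(z)-h(0)={}&\sum_{j=1}^p\frac{h^{(j)}(0)}{j!}z^j
 +\frac1{p!}\int_0^1h^{(p+1)}(t)\,\sigma_p(z-t)\dd t\\
 &+\frac{(-1)^{p+1}}{p!}\int_0^1h^{(p+1)}(-t)\,\sigma_p(-z-t)\dd t .
\end{align*}
Since $|h^{(j)}|\le\rho^j$, the function $h-h(0)$ has mass at most
\begin{equation}\label{mass}
 2\sum_{j=1}^p\frac{\rho^j}{j!}+\frac{2\rho^{p+1}}{p!}\le2\rho^{p+1}
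 \qquad(p=2,3).
\end{equation}

The product $\prod_i\cos(\pi k_ix_i)$ is the average of
$\cos(\pi\sum_i\pm k_ix_i)$ over all choices of signs, and $\pi|\bs k|_1>2$ for
$\bs k\ne\bs0$. Therefore
\begin{equation}\label{expansion}
 u^*=c_0+\sum_{\ell\ge1}c_\ell\cos(\bom_\ell\cdot\bx+\theta_\ell),\qquad
 |c_0|+\sum_{\ell\ge1}|c_\ell|\,\rho_\ell^{2n+2}\le B,
\end{equation}
where $\rho_\ell=\max(2,|\bom_\ell|_1)$. The series converges in
$C^{2n+2}(\Omega)$, so we may form $\bu^*$ term by term.

Consider one term $\cos(\bom\cdot\bx+\theta)$, and put $z=\bom\cdot\bx/\rho$.
Then $|z|\le1$ on $\Omega$, and $(s\bom/\rho,b)\in\Theta$ for all
$(s,b)\in[-1,1]^2$. The $q$ components generated by this term have the form
$A_j\cos(\rho z+\theta_j')$. The operator $\Delta^k$ contributes at most
$\rho^{2k}$ to $\sum_j|A_j|$, and $\nabla\Delta^k$ contributes at most
$\rho^{2k+1}$. The highest order that occurs is $2n+1-p$, so
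\[
 \sum_{j=1}^q|A_j|\le\sum_{i=0}^{2n+1-p}\rho^i\le2\rho^{2n+1-p}.
\]
This bounds the $\ell^1$ norm of the vector at $z=0$. After subtracting that
constant vector, the components have total mass at most $4\rho^{2n+2}$ by
\eqref{mass}. Multiplying by $c_\ell$, summing over $\ell$ and adding $c_0$ to
the first component gives $|\bs c|_1\le2B$ and $\sum_jM_j\le4B$. \qed

\subsection{Proof of Lemma \ref{lem:generalization}}\label{sec:generalization}
For points $\bx_1,\dots,\bx_N$ of the closed cube and a uniformly bounded class
$\mathcal G$ of real functions, let
\[
 R(\mathcal G)=\bbE_\varepsilon\sup_{g\in\mathcal G}
 \Big|\frac1N\sum_{i=1}^N\varepsilon_ig(\bx_i)\Big|,
\]
where the $\varepsilon_i$ are independent uniform signs. Clearly
$R(\mathcal G+\mathcal G')\le R(\mathcal G)+R(\mathcal G')$. All classes below
are separable in the uniform norm, so the suprema are measurable. We use two
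standard facts.
\begin{itemize}
\item \emph{Symmetrization} \cite[Lemma 2.3.1]{vw}. If the $\bx_i$ are
independent with law $P$, then
$\bbE\sup_{g\in\mathcal G}|\int g\dd P-\frac1N\sum_ig(\bx_i)|
\le2\,\bbE R(\mathcal G)$.
\item \emph{Contraction} \cite[Theorem 4.12]{lt}. Let $h_1,\dots,h_N$ vanish at
$0$ and be $\Lambda$-Lipschitz on an interval containing $0$ and all values
$g(\bx_i)$. Then
$\bbE_\varepsilon\sup_{g\in\mathcal G}|\frac1N\sum_i\varepsilon_ih_i(g(\bx_i))|
\le2\Lambda R(\mathcal G)$.
\end{itemize}

For the affine functions $\bw\cdot\bx+b$ with $(\bw,b)\in\Theta$, second
moments give
\[
 R\le\bbE_\varepsilon\Big|\frac1N\sum_i\varepsilon_i\bx_i\Big|_2
 +\bbE_\varepsilon\Big|\frac1N\sum_i\varepsilon_i\Big|
 \le\frac{\sqrt d+1}{\sqrt N}.
\]
For $0\le j\le p-1$, the function $\sigma_p^{(j)}$ vanishes at $0$ and has
Lipschitz constant $\lesssim1$ on $[-\sqrt d-1,\sqrt d+1]$. By contraction, the
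class $\mathcal G_j=\{\sigma_p^{(j)}(\bw\cdot\bx+b):(\bw,b)\in\Theta\}$ has
$R(\mathcal G_j)\lesssim N^{-1/2}$. Now let
\[
 \mathcal K=\{\partial^\gamma v:\ v\in\cV(12B),\ |\gamma|\le p-1\}.
\]
By \eqref{derivative} and $|\bw^\gamma|\le1$, the members of $\mathcal K$ are
$\lesssim B$ in absolute value, and
\[
 R(\mathcal K)\le12B\sum_{j=0}^{p-1}R(\mathcal G_j)\lesssim BN^{-1/2}.
\]

Fix one of the $n(d+2)$ scalar residuals whose squares are integrated in
\eqref{loss}. It is the residual of $\bu-\bu^*$ with zero data. By
\eqref{error in V}, it is a sum of at most $d+1$ terms $\beta g$, where
$g\in\mathcal K$ and $\beta$ is a fixed sign or a fixed component of $\bn$.
Contraction with $h_i(t)=\beta(\bx_i)t$ shows that, as $\bu$ ranges over
$\cF_{p,m}$, these residuals form a class with $R\lesssim BN^{-1/2}$. They are
also $\lesssim B$ in absolute value. So contraction with $h_i(t)=t^2$ gives
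$R\lesssim B^2N^{-1/2}$ for their squares. Symmetrization now bounds the
corresponding term of $\cL-\widehat{\cL}$. For a boundary term, $N$ is replaced
by $\widehat N$ and there is an extra factor $2d\lambda$.

Finally, $\phi_0\in\mathcal K$, so the mean penalty satisfies
\[
 \Big|\Big(\int_\Omega\phi_0\Big)^2-\Big(\frac1N\sum_i\phi_0(\bx_i)\Big)^2\Big|
 \lesssim B\sup_{g\in\mathcal K}\Big|\int_\Omega g-\frac1N\sum_ig(\bx_i)\Big| .
\]
By symmetrization, the right-hand side has expectation $\lesssim B^2N^{-1/2}$.
\qed

\end{document}
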